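# Sharp Oracle Complexity of Robust Stochastic Frank-Wolfe under Weak Moments of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study projection-free smooth convex optimization when each one-dimensional marginal of the gradient noise has a bounded moment of order $1+\beta$, for any $\beta>0$. Let $\omega$ be the Gaussian width of the constraint set divided by its diameter, and let $\Lambda=\omega^2+\log(8/\delta)$. We give a Frank-Wolfe type algorithm that is $\epsilon$-accurate with probability $1-\delta$. It uses $O(1/\epsilon)$ linear minimizations and $O(\Lambda\epsilon^{-2}+d_\star\epsilon^{-(1+\beta)/\beta})$ stochastic gradients, where $d_\star=\Lambda+\sqrt{d\Lambda/\log(e+d/\Lambda)}$. For $\beta\le1$, the best previous bound for general sets has $d+\log(1/\delta)$ in place of $d_\star$ and needs projections. We also prove a lower bound for all algorithms making up to $\exp(c\omega^2/\log d)$ linear minimizations. It matches up to a constant, including the logarithm in $d_\star$, whenever $\beta\le1$ or $\Lambda\le d^{0.99}$.

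## 1 INTRODUCTION

The subject of this paper is the problem

$$\min_{x\in\mathcal X}\ \{f(x)=\mathbb E_\xi[F(x,\xi)]\},\tag{1}$$

with $f$ smooth and convex and $\mathcal X\subset\mathbb R^d$ compact and convex. Fix a minimizer $x_*$. A projection-free algorithm sees $f$ through a stochastic first-order oracle (SFO), which returns independent gradient estimates $G(x,\xi)$. It sees $\mathcal X$ through a linear minimization oracle (LMO).

Tang, Balasubramanian and Lee [21] proved high-probability bounds on both oracle counts for heavy-tailed gradients. With directional moments of order $1+\beta\le2$, their SFO count grows as $\epsilon^{-(3\beta+2)/(2\beta)}$. Both of their counts either contain a power of $d$ or require $d\lesssim\log(1/\delta)$. With projections and unrestricted computation, the leading term was later reduced to $(d+\log(1/\delta))\epsilon^{-(1+\beta)/\beta}$ [23]. That order is optimal when only the diameter of $\mathcal X$ is restricted.

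The sets on which Frank-Wolfe methods are used are much thinner than a ball. Take multi-class regression over a trace-norm ball of $k\times k$ matrices. The dimension is $k^2$, while the squared ratio of Gaussian width to diameter is of order $k$. We show that for sets of this size, neither number is the coefficient in the heavy-tailed SFO complexity. The correct coefficient is $k^{3/2}/\sqrt{\log k}$.

### 1.1 RELATED WORKS

**Robust statistics:** Cherapanamjeri et al. [6] found the optimal Euclidean rate for mean estimation under weak moments. We use their estimator as a pilot, and our hard instances use rare large observations as theirs do. General norms are treated, without computational constraints, in [17]. Controlling outliers through an empirical second-moment matrix is a standard idea; see [8]. We do this online, with the barrier potential of [4] in the form used in [2].

**Robust stochastic optimization:** Accelerated clipped methods under a norm-moment bound are analyzed in [20]. Das et al. [7] and Liu [16] separate directional moments from norm moments. Zhang et al. [23] obtain the sharp Euclidean statistical rate, and they also use resampling until acceptance. The results [16, 23] allow nonsmooth objectives, need projections or proximal maps, and do not exploit the width of $\mathcal X$. Puchkin et al. [19] show that symmetric noise permits the exponent $\epsilon^{-2}$ in unconstrained problems.

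**Frank-Wolfe algorithms:** Like [21], we build on conditional gradient sliding [14]. Our outer loop is accelerated dual averaging [22], and the inner loop uses the duality between conditional gradient and subgradient methods [3]. Perturbed linear minimization comes from follow-the-perturbed-leader [12]. Its Gaussian smoothing analysis, including the trace bound on the Hessian, is from [1]. Projection-free uses of perturbation appear in [9, 10].

### 1.2 PRELIMINARIES AND OUR CONTRIBUTIONS

Throughout, $Z\sim N(0,I_d)$, $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_W^2=v^\top Wv$. The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$.

**Definition 1.1.** A random point $\bar x$ is *$(\epsilon,\delta)$-optimal* if, with probability at least $1-\delta$, it lies in $\mathcal X$ and $f(\bar x)-f(x_*)\le\epsilon$.

**Assumption 1.1 (Geometry).** The set $\mathcal X$ contains $0$ and has diameter at most $D$. Moreover, $\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle\le\omega D$ for some $\omega\in[1,\sqrt d]$.

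**Assumption 1.2 (Weak moment).** For all $x\in\mathcal X$ and all unit vectors $v$,
$$\mathbb EG(x,\xi)=\nabla f(x),\qquad \mathbb E|\langle G(x,\xi)-\nabla f(x),v\rangle|^{1+\beta}\le\sigma^{1+\beta}.$$

**Remark 1.1.** After a translation, Assumption 1.1 always holds with $\omega=\sqrt d$. For $\beta\le1$ and $\sigma=1$, Assumption 1.2 is Assumption 1.3 of [21], restricted to feasible points.

We write $p=1+\beta$, $q=p/\beta$, $\bar\beta=\min\{\beta,1\}$, $\bar p=1+\bar\beta$, and

$$\ell=\log\frac8\delta,\qquad\Lambda=\omega^2+\ell,\qquad d_\star=\Lambda+\sqrt{\frac{d\Lambda}{\log(e+d/\Lambda)}}.\tag{2}$$

Note that $d_\star\lesssim d+\ell$. Our **main contributions** are as follows.

- Theorem 3.1 gives an SFO bound governed by $d_\star$, for every $\beta>0$. Its LMO count does not depend on $d$, $\sigma$ or $\delta$.
- Theorem 3.2 is the corresponding lower bound. It shows that the coupling of $d$ with $\omega^2$, and of $d$ with $\log(1/\delta)$, cannot be avoided with LMO access.
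- Corollary 3.1 gives the leading term $\Lambda\epsilon^{-2}$ under the symmetry assumption of [21], even when the variance is infinite.

| Result | Scope | SFO | LMO |
|---|---|---|---|
| [21, Thm. 3.2(b)] | $\beta\le1$ | $(\sqrt d\,\ell^{1/q}/\epsilon)^{q+1/2}$ | $\sqrt d\,\ell^{1/q}/\epsilon$ |
| [21, Thm. 3.3] | $\beta\le1$, $d\lesssim\ell$ | $(\ell^{1/q}/\epsilon)^{q+1/2}$ | $\ell^{1/q}/\epsilon$ |
| [16], leading term | $\beta\le1$ | $(d+\sqrt d\,\ell)\epsilon^{-q}$ | projections |
| [23], leading term | $\beta\le1$ | $(d+\ell)\epsilon^{-q}$ | projections |
| **Theorem 3.1** | $\beta\le1$ | $d_\star\epsilon^{-q}$ | $1/\epsilon$ |
| **Theorem 3.1** | $\beta>1$ | $\Lambda\epsilon^{-2}+d_\star\epsilon^{-q}$ | $1/\epsilon$ |

Table 1: Orders of oracle complexity under Assumption 1.2, with $\sigma$, $D$ and the smoothness constant equal to one.

## 2 PERTURBED FRANK-WOLFE ALGORITHM WITH A ROBUST MEAN ESTIMATOR

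The inner routine runs Frank-Wolfe on a quadratic and perturbs every query.

**Algorithm 1** Perturbed Conditional Gradient, $\mathrm{PCG}(\theta)$

> Set $y_0=0$. For $t=1,\dots,N$, draw a fresh $Z_t\sim N(0,I_d)$ and set
> $$v_t\in\arg\min_{v\in\mathcal X}\langle\gamma y_{t-1}-\theta-\eta Z_t,v\rangle,\qquad y_t=\tfrac{t-1}{t+1}y_{t-1}+\tfrac2{t+1}v_t.$$
> Output $y_N$.

**Algorithm 2** Robust Perturbed Sliding

> Input: $N,n,\gamma,\eta$. Set $x_0=z_0=\theta_0=0$, $\alpha_k=\frac2{k+1}$ and $a_k=\frac{2nk}{N(N+1)}$.
>
> For $k=1,\dots,N$:
> 1. Set $w_k=(1-\alpha_k)z_{k-1}+\alpha_kx_{k-1}$.
> 2. Compute an estimate $\bar G_k$ of $g_k:=\nabla f(w_k)$.
> 3. Set $\theta_k=\theta_{k-1}-a_k\bar G_k$ and $x_k=\mathrm{PCG}(\theta_k)$.
> 4. Set $z_k=(1-\alpha_k)z_{k-1}+\alpha_kx_k$.
>
> Output $z_N$.

All iterates are feasible, and the LMO is called $N^2$ times.

### 2.1 ROBUST MEAN ESTIMATOR

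The estimator has a threshold $\tau$ and maintains a matrix $M\succeq0$. This matrix starts at $0$ and is carried from one outer iteration to the next. The acceptance test becomes stricter in directions where $M$ has grown.

**Algorithm 3** Filtered gradient at iteration $k$

> **Pilot.** Apply the estimator of [6] to $J=\lceil32000(\ell+\log N)\rceil$ samples at $w_k$, with failure probability $e^{-\ell}/N$. Let $\mathcal C_k$ be the Euclidean ball of radius $\tau/(2\sqrt\ell)$ around the result.
>
> **Filter.** Repeat until $n_k=\lceil a_k\rceil$ samples have been accepted:
> 1. Find the unique $b>\|M\|$ with $\operatorname{tr}(bI-M)^{-2}=\bar d:=\max\{d,\Lambda\}$. Set
> $$W=I+(bI-M)^{-2}+\bar d\,x_{k-1}x_{k-1}^\top/D^2.$$
> 2. Draw a fresh sample $G$ at $w_k$. Let $Y$ minimize $\|\cdot\|_W$ over $G-\mathcal C_k$.
> 3. If $\|Y\|_W\le\tau$, accept $G$ and add $YY^\top/\tau^2$ to $M$.
>
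> Output the average $\bar G_k$ of the accepted samples.

If the filter would need more than $8n$ draws over the whole run, the algorithm stops and returns $0$. Apart from oracle calls, it needs only the polynomial-time pilot, eigendecompositions and scalar root finding.

## 3 HIGH-PROBABILITY BOUNDS FOR ROBUST PERTURBED SLIDING

**Assumption 3.1.** The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz on $\mathcal X$ for some $L>0$.

The analysis uses a smoothed support function and its Moreau envelope:

$$h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad h_\eta(\theta)=\mathbb Eh(\theta+\eta Z),\qquad\Psi(\theta)=\min_{y\in\mathbb R^d}\Big\{h_\eta(\theta-\gamma y)+\frac\gamma2\|y\|^2\Big\}.$$

Define
$$B(\theta;\zeta)=\Psi(\theta+\zeta)-\Psi(\theta)-\langle\nabla\Psi(\theta),\zeta\rangle,\qquad u_k=\nabla\Psi(\theta_k),\qquad\zeta_k=a_k(g_k-\bar G_k).$$
The first lemma holds for any gradient estimator.

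**Lemma 3.1.** *Let Assumptions 1.1 and 3.1 hold, with $\eta=\gamma D/\sqrt\Lambda$ and $N(N+1)\ge12Ln/\gamma$. With probability at least $1-2e^{-\ell}$, we have $\sum_{k=0}^N\|x_k-u_k\|^2\le13D^2$ and*

$$n\big(f(z_N)-f(x_*)\big)\le14\gamma D^2+\mathcal R,\qquad\mathcal R:=\sum_{k=1}^N\big[2B(\theta_{k-1};\zeta_k)+\langle\zeta_k,u_{k-1}-x_*\rangle\big].\tag{3}$$

All proofs are in the supplementary material.

### 3.1 ORACLE COMPLEXITY WITH THE FILTERED ESTIMATOR

The next lemma bounds the effect of one heavy-tailed sample on $\Psi$. It remains useful when the sample is larger than $\eta$, and this is the source of the logarithmic gain in $d_\star$.

**Lemma 3.2.** *Let Assumption 1.1 hold with $D=1$, and let $r\in(1,2]$. Suppose a random vector $\chi$ satisfies $\|\chi\|\le\rho$ and $\mathbb E|\langle\chi,v\rangle|^r\le\nu$ for all unit $v$. Then, for all $\theta$ and all $T\ge1$,*

$$\mathbb EB(\theta;\chi)\lesssim\frac{\nu\rho^{2-r}}\eta\Big(\omega^{1-1/T}d^{1/(2T)}\Big)^{r-1}\exp\Big(\frac{3T\rho^2}{2\eta^2}\Big).$$

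For a sufficiently large constant $K=K(\beta)$, we choose

$$\begin{gathered}\kappa=1+\frac{\bar\beta}{64}\log\frac{\bar d}\Lambda,\qquad m=\sqrt{\frac{\bar d\Lambda}\kappa},\qquad N=\Big\lceil\sqrt{12KLD^2/\epsilon}\Big\rceil,\\ n=N+\Big\lceil\Lambda\Big(\frac{K\sigma D}\epsilon\Big)^2+m\Big(\frac{K\sigma D}\epsilon\Big)^q\Big\rceil,\qquad\gamma=\frac{n\epsilon}{KD^2},\qquad\eta=\frac{\gamma D}{\sqrt\Lambda},\qquad\tau=\eta\sqrt\kappa.\end{gathered}\tag{4}$$

**Theorem 3.1.** *Let Assumptions 1.1, 1.2 and 3.1 hold, with $\beta>0$, $0<\epsilon\le\sigma D$ and $0<\delta\le1/4$. Run Algorithm 2 with the estimator of Algorithm 3 and the parameters (4). Its output is $(\epsilon,\delta)$-optimal. It makes at most $N^2=O(1+LD^2/\epsilon)$ LMO calls, and its number of SFO calls is at most*

$$O\left(\Lambda\Big(\frac{\sigma D}\epsilon\Big)^2+d_\star\Big(\frac{\sigma D}\epsilon\Big)^{\frac{1+\beta}\beta}+N\log\frac N\delta\right).\tag{5}$$

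**Remark 3.1.** The bound changes character at the second moment. For $\beta\le1$, the second term of (5) dominates the first, so the dimension enters the leading term. For every $\beta>1$, the leading term as $\epsilon\to0$ is $\Lambda(\sigma D/\epsilon)^2$, which is necessary even for Gaussian noise.

### 3.2 LOWER BOUND ON THE ORACLE COMPLEXITY

Consider any randomized algorithm with unlimited computation. It knows all numerical parameters and that $0\in\mathcal X$. Otherwise it accesses $f$ and $\mathcal X$ only through the two oracles. The LMO may return any minimizer.

**Theorem 3.2.** *Let $0<\delta\le1/4$, $0<\epsilon\le c\sigma D$ and $C\log(Q+2)\log(ed)\le\omega^2\le d$. Suppose an algorithm makes at most $n$ SFO calls and $Q$ LMO calls, and is $(\epsilon,\delta)$-optimal whenever $f$ is linear and Assumptions 1.1 and 1.2 hold.*

*(a) If $\beta\le1$, then $n\gtrsim d_\star(\sigma D/\epsilon)^q$.*

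*(b) If $\beta>1$, then $n\gtrsim\Lambda(\sigma D/\epsilon)^2+\sqrt{d\Lambda/\log(ed)}\,(\sigma D/\epsilon)^q$.*

**Remark 3.2.** These bounds match the first two terms of (5) when $\beta\le1$. For $\beta>1$ they match when $\Lambda\le d^{0.99}$ or $\Lambda\ge d$, and the gap is $O(\sqrt{\log d})$ otherwise. The third term of (5) is dominated once $N\log(eN)\le(\sigma D/\epsilon)^2$, a condition free of $d$ and $\delta$. In this regime, raising the LMO budget from $N^2$ to $\exp(c\omega^2/\log d)$ does not reduce the matched SFO complexity. The order $LD^2/\epsilon$ of the LMO count is optimal in high dimension for methods that output convex combinations of LMO answers [13].

### 3.3 ORACLE COMPLEXITY UNDER SYMMETRY

Assumption 3.2 of [21] requires the noise to have a radial density. Under it, the source obtains the exponent $(5\beta+3)/(4\beta)$ of $1/\epsilon$.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose the law of $G(x,\xi)-\nabla f(x)$ is orthogonally invariant for every $x$. Then an $(\epsilon,\delta)$-optimal point can be found with $O(1+LD^2/\epsilon)$ LMO calls and*
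$$O\big(\Lambda(\sigma D/\epsilon)^2+d_\star(\sigma D/\epsilon)^{4/3}+N\log(N/\delta)\big)$$
*SFO calls, where $N\asymp1+\sqrt{LD^2/\epsilon}$.*

## 4 CONSEQUENCES AND OUTLOOK

The following table evaluates (2) for $\ell\lesssim\omega^2$. For a polytope with $V$ vertices, one may take $\omega^2=\min\{d,2\log V\}$.

| Constraint set | $\omega^2$ | Coefficient in [23] | $d_\star$ |
|---|---|---|---|
| Polytope with $\mathrm{poly}(d)$ vertices | $\log d$ | $d$ | $\sqrt d$ |
| Trace-norm ball, $k\times k$ | $k$ | $k^2$ | $k^{3/2}/\sqrt{\log k}$ |
| Birkhoff polytope, $k\times k$ | $k\log k$ | $k^2$ | $k^{3/2}$ |

Theorem 3.2 is a worst-case statement over sets of a given width. A method designed for one explicit set, such as coordinatewise truncation on the $\ell_1$ ball, can do better on that set. We do not claim that the factor $\log(N/\delta)$ in (5) is necessary. The constants in the proofs are large, and we make no claim about empirical performance.

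## 5 SUMMARY

Perturbing the linear minimizations and filtering the gradients gives a projection-free method with $O(1/\epsilon)$ LMO calls at every confidence level. Its heavy-tailed SFO term has coefficient $d_\star$ instead of $d+\log(1/\delta)$. In the regimes of Remark 3.2, this SFO complexity is optimal up to a constant depending only on the moment order.

# Supplementary Material

In Sections A and B we rescale so that $\sigma=D=1$.

## A CONCENTRATION AND SMOOTHING INEQUALITIES

**Lemma A.1.** *(a) Let $(X_i)$ be a finite adapted sequence of bounded variables, and let $\mathbb E_i$ denote expectation given the past of step $i$. With probability at least $1-e^{-\ell}$,*
$$\sum_iX_i\le\ell+\sum_i\mathbb E_i[e^{X_i}-1].$$

*(b) If $r\ge1$ and $\mathbb E|\langle\chi,v\rangle|^r\le\nu$ for all unit $v$, then $\mathbb E\|A\chi\|^r\le C_r\nu\|A\|_F^r$ for every $d\times d$ matrix $A$.*

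*Proof.* (a) Since $y\le e^{y-1}$, the process $\exp(\sum X_i-\sum\mathbb E_i[e^{X_i}-1])$ is a supermartingale. Apply Markov's inequality.

(b) With $g\sim N(0,1)$, we have $\mathbb E|g|^r\,\mathbb E\|A\chi\|^r=\mathbb E|\langle A^\top Z,\chi\rangle|^r\le\nu\,\mathbb E\|A^\top Z\|^r\le C_r\nu\|A\|_F^r$. □

**Lemma A.2.** *We have $\nabla\Psi(\theta)\in\mathcal X$, $\Psi(0)\le\eta\omega$ and $\Psi(\theta)\ge\langle\theta,x_*\rangle-\gamma/2$. With $\bar\theta=\theta-\gamma\nabla\Psi(\theta)$,*

$$\frac\gamma2\|\nabla\Psi(\theta+\zeta)-\nabla\Psi(\theta)\|^2\le B(\theta;\zeta)\le\frac{\|\zeta\|^2}{2\gamma},\tag{6}$$
$$B(\theta;\zeta+\zeta')\le2B(\theta;\zeta)+\|\zeta'\|^2/\gamma,\tag{7}$$
$$B(\theta;\zeta)\le h_\eta(\bar\theta+\zeta)-h_\eta(\bar\theta)-\langle\nabla h_\eta(\bar\theta),\zeta\rangle.\tag{8}$$

*Proof.* As a Moreau envelope, $\Psi$ is convex and $1/\gamma$-smooth, which gives (6). The minimizing $y$ equals $\nabla\Psi(\theta)=\nabla h_\eta(\bar\theta)\in\mathcal X$. Taking $y=0$ bounds $\Psi(0)$. The lower bound on $\Psi$ follows from $h_\eta\ge\langle\cdot,x_*\rangle$.

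For (7), write
$$B(\theta;\zeta+\zeta')=B(\theta;\zeta)+\langle\nabla\Psi(\theta+\zeta)-\nabla\Psi(\theta),\zeta'\rangle+B(\theta+\zeta;\zeta'),$$
and use Young's inequality and (6). For (8), insert $y=\nabla\Psi(\theta)$ in the definition of $\Psi(\theta+\zeta)$. □

*Proof of Lemma 3.2.* Put $\phi_\chi(t)=\chi^\top\nabla^2h_\eta(\bar\theta+t\chi)\chi$. By (8), $B(\theta;\chi)\le\int_0^1\phi_\chi(t)\,dt$. We bound $\mathbb E\phi_\chi$ in terms of $\omega$ at zero and in terms of $d$ elsewhere, and then interpolate.

For any matrices $A_1,A_2$ we have $\|A_1\chi\|\le(\rho\|A_1\|)^{2-r}\|A_1\chi\|^{r-1}$. Hölder's inequality and Lemma A.1(b) therefore give

$$\mathbb E\|A_1\chi\|\|A_2\chi\|\lesssim\nu(\rho\|A_1\|)^{2-r}\|A_1\|_F^{r-1}\|A_2\|_F.\tag{9}$$

*Bound at zero.* Gaussian integration by parts gives
$$V:=\nabla^2h_\eta(\bar\theta)=\eta^{-1}\mathbb E[\nabla h(\bar\theta+\eta Z)Z^\top]\succeq0.$$
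Since $\nabla h\in\mathcal X$ almost everywhere, $\operatorname{tr}V\le\omega/\eta$. Bessel's inequality, applied to each coordinate of $\nabla h$, gives $\|V\|_F\le1/\eta$.

Let $\Pi$ project onto the eigenspaces of $V$ with eigenvalue above $1/(\eta\omega)$. Its rank is at most $\omega^2$. With $V'=V(I-\Pi)$,
$$\chi^\top V\chi\le\|\Pi\chi\|\|V\chi\|+\|V'^{1/2}\chi\|^2.$$
Apply (9) to both terms, using $\|V'\|\le1/(\eta\omega)$ and $\operatorname{tr}V'\le\omega/\eta$. This yields

$$\mathbb E\phi_\chi(0)\lesssim\nu\rho^{2-r}\omega^{r-1}/\eta.\tag{10}$$

*Bound at general $t$.* We use the second-moment calculation for Gaussian mixtures [11]. Let
$$\mathcal L_t(\chi)=\exp\big(t\langle\chi,Z\rangle/\eta-t^2\|\chi\|^2/(2\eta^2)\big).$$
A change of measure gives $\nabla h_\eta(\bar\theta+t\chi)=\mathbb E_Z[\nabla h(\bar\theta+\eta Z)\mathcal L_t(\chi)]$. Differentiating in $t$ and using $\|\nabla h\|\le1$, we get
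$$\big(\mathbb E\phi_\chi(t)\big)^2\le\mathbb E_Z\big\|\mathbb E_\chi[\chi\,\partial_t\mathcal L_t(\chi)]\big\|^2.$$

Let $\chi'$ be an independent copy of $\chi$, and put $S=\langle\chi,\chi'\rangle/\eta^2$ and $\Sigma=\mathbb E\chi\chi^\top$. Then $\mathbb E_Z[\mathcal L_t(\chi)\mathcal L_{t'}(\chi')]=e^{tt'S}$. Hence the right side above equals
$$\eta^2\,\mathbb E\big[S^2(1+t^2S)e^{t^2S}\big]\le\eta^{-2}e^{2t^2\rho^2/\eta^2}\|\Sigma\|_F^2.$$
Since $\|\Sigma\|_F^2\le\mathbb E\|\chi\|\|\Sigma\chi\|$, (9) gives $\|\Sigma\|_F\lesssim\nu\rho^{2-r}d^{(r-1)/2}$. Thus

$$\mathbb E\phi_\chi(t)\lesssim\nu\rho^{2-r}d^{(r-1)/2}e^{t^2\rho^2/\eta^2}/\eta.\tag{11}$$

*Interpolation.* By convexity, the distributional derivative $\partial_\chi^2h$ is a nonnegative measure $\mu_\chi$. If $\varphi_\eta$ is the density of $\eta Z$, then
$$\phi_\chi(t)\,e^{t^2\|\chi\|^2/(2\eta^2)}=\int e^{t\langle\chi,y-\bar\theta\rangle/\eta^2}\varphi_\eta(y-\bar\theta)\,\mu_\chi(dy).$$
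This is a Laplace transform, so it is log-convex in $t$. For $t\in[0,1]$ it follows that
$$\phi_\chi(t)\le\phi_\chi(0)^{1-1/T}\phi_\chi(Tt)^{1/T}e^{T\rho^2/(2\eta^2)}.$$
Take expectations, apply Hölder's inequality, and insert (10) and (11). □

## B PROOFS OF THE UPPER BOUNDS

*Proof of Lemma 3.1.* Consider one call $\mathrm{PCG}(\theta)$. Put $C_t=t(t+1)/2$ and $\pi_t=t/C_N$, so that $y_N=\sum_t\pi_tv_t$. Expanding the update gives
$$C_t\|y_t\|^2\le C_{t-1}\|y_{t-1}\|^2+2t\langle y_{t-1},v_t\rangle-t\|y_{t-1}\|^2+2.$$
Summing over $t$,

$$\tfrac12\|y_N\|^2\le\sum_t\pi_t\big(\langle y_{t-1},v_t\rangle-\tfrac12\|y_{t-1}\|^2\big)+\tfrac2{N+1}.\tag{12}$$

Let $\theta'$ be any vector determined before the call, and let $y'=\nabla\Psi(\theta')$. Write $e_t(\cdot)=h(\cdot+\eta Z_t)-h_\eta(\cdot)$. The definitions of $\Psi$ and $v_t$ give

$$\begin{aligned}\Psi(\theta)&\le\langle\theta-\gamma y_{t-1}+\eta Z_t,v_t\rangle+\tfrac\gamma2\|y_{t-1}\|^2-e_t(\theta-\gamma y_{t-1}),\\ \Psi(\theta')&\ge\langle\theta'-\gamma y'+\eta Z_t,v_t\rangle+\tfrac\gamma2\|y'\|^2-e_t(\theta'-\gamma y').\end{aligned}$$

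Subtract, average with weights $\pi_t$, and apply (12). The result is

$$\langle\theta'-\theta,y_N\rangle+\frac\gamma2\|y_N-y'\|^2\le\Psi(\theta')-\Psi(\theta)+\mathcal E,\tag{13}$$

where
$$\mathcal E=\frac{2\gamma}{N+1}+\sum_t\pi_t\big[e_t(\theta'-\gamma y')-e_t(\theta-\gamma y_{t-1})\big].$$

Given the past, each bracket is a centered $2\eta$-Lipschitz function of $Z_t$. It is therefore sub-Gaussian with variance proxy $4\eta^2$ [15]. Since $\sum_t\pi_t^2\le2/(N+1)$, the total proxy over all $N$ calls is at most $8\eta^2$. So, with probability at least $1-e^{-\ell}$, the errors $\mathcal E$ of all calls sum to at most $2\gamma+4\eta\sqrt\ell\le6\gamma$.

We use this twice. The choice $\theta'=\theta_k$ gives $\sum_{k\ge1}\|x_k-u_k\|^2\le12$. Together with $\|x_0-u_0\|\le1$, this is the first claim.

Next choose $\theta'_k=\theta_k+a_kg_k=\theta_{k-1}+\zeta_k$, and put $B_k=B(\theta_{k-1};\zeta_k)$. We have
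$$\Psi(\theta_k')=\Psi(\theta_{k-1})+\langle u_{k-1},\zeta_k\rangle+B_k,\qquad-\sum_ka_kg_k=\theta_N-\sum_k\zeta_k.$$
Summing (13), and using Lemma A.2 with $\eta\omega\le\gamma$, gives

$$\sum_k\Big[a_k\langle g_k,x_k-x_*\rangle+\frac\gamma2\|x_k-\nabla\Psi(\theta'_k)\|^2\Big]\le\frac{15}2\gamma+\sum_k\big[B_k+\langle\zeta_k,u_{k-1}-x_*\rangle\big].\tag{14}$$

Smoothness and convexity at $w_k$ give
$$f(z_k)\le(1-\alpha_k)f(z_{k-1})+\alpha_kf(x_*)+\alpha_k\langle g_k,x_k-x_*\rangle+\tfrac L2\alpha_k^2\|x_k-x_{k-1}\|^2.$$
Multiply by $A_k=\sum_{j\le k}a_j$ and sum. Here $A_k\alpha_k=a_k$, $A_N=n$ and $LA_k\alpha_k^2/2\le\gamma/6$, so
$$n\big(f(z_N)-f(x_*)\big)\le\sum_k\Big[a_k\langle g_k,x_k-x_*\rangle+\frac\gamma6\|x_k-x_{k-1}\|^2\Big].$$
Finally, by (6),
$$\frac\gamma6\|x_k-x_{k-1}\|^2\le\frac\gamma2\|x_k-\nabla\Psi(\theta'_k)\|^2+B_k+\frac\gamma2\|u_{k-1}-x_{k-1}\|^2.$$
Combining these bounds with (14) and the first claim proves (3). □

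The pilot has the following guarantee.

**Lemma B.1** ([6, Theorem 1.2]). *Let $J$ i.i.d. vectors have mean $\mu$ and centered directional moments of order $1+\alpha$ at most one, for a known $\alpha\in(0,1]$. Let $\delta'>2^{-J/16000}$. A polynomial-time estimator $\hat\mu$ satisfies, with probability at least $1-\delta'$,*
$$\|\hat\mu-\mu\|\le10^8\Big(\sqrt{d/J}+(d/J)^{\frac\alpha{1+\alpha}}+(\log(1/\delta')/J)^{\frac\alpha{1+\alpha}}\Big).$$

*Proof of Theorem 3.1.* Since $1\le\kappa\le\bar d/\Lambda$, we have $\ell\le\Lambda\le m\le\bar d$. Also $m\asymp d_\star$. The SFO count is at most $8n+NJ$, which gives (5).

By Lemma 3.1, it remains to show that $\mathcal R\lesssim\gamma$ with high probability. In the rest of this proof, hidden constants do not depend on $K$.

Put $H=\gamma/m=\tau/\sqrt{\bar d}$. Since $\gamma/n=\epsilon/K\le1/K$, the choices (4) imply

$$n\le\eta^2,\qquad n\le\gamma H^\beta=mH^p,\qquad H\ge K^{1/\beta},\qquad(\Lambda/\bar d)^{\bar\beta/4}=e^{-16(\kappa-1)}.\tag{15}$$

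**Step 1: accepted samples.** By Lemma B.1 with $\alpha=\bar\beta$, all pilots have error $O(\sqrt{\bar d/\ell})$, except with probability $e^{-\ell}$. The radius of $\mathcal C_k$ is $\frac H2\sqrt{\bar d/\ell}$. For large $K$, it follows that $g_k\in\mathcal C_k$ for all $k$.

We analyze an auxiliary run with no cap on the number of draws. From the first $k$ with $g_k\notin\mathcal C_k$ onward, this run uses and accepts exact gradients, with $Y=0$. It agrees with the real run unless a pilot fails or the cap is exceeded.

If $g_k\in\mathcal C_k$, the noise $\Delta=G-g_k$ of a draw satisfies

$$\|Y\|_W\le\|\Delta\|_W,\qquad\|Y-\Delta\|\le\tau/\sqrt\ell.\tag{16}$$

Since $\operatorname{tr}W\le3\bar d$, Lemma A.1(b) bounds the rejection probability by $CH^{-p}$. This is at most $1/2$ for large $K$. The run needs at most $n+N\le2n$ acceptances. By Azuma's inequality, $8n$ draws suffice except with probability $e^{-n}\le e^{-\ell}$.

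Number the accepted samples consecutively by $i$. For a sample in iteration $k$, let $\chi_i=-(a_k/n_k)\Delta_i$, so that $\zeta_k$ is the sum of that iteration's $\chi_i$. Note that $a_k/n_k\le1$. Rejections do not change the state, so $\Delta_i$ has the law of $\Delta$ conditioned on acceptance. For unit $v$, therefore,

$$\mathbb E_i|\langle\chi_i,v\rangle|^p\le2,\qquad\|\mathbb E_i\chi_i\|\lesssim H^{-\beta},\qquad\|\chi_i\|\le2\tau,\qquad|\langle\chi_i,x_{k-1}\rangle|\le\frac{2\tau}{\sqrt\ell}.\tag{17}$$

The second bound uses $\mathbb E\Delta=0$ and $\mathbb E[|\langle\Delta,v\rangle|\mathbb 1\{\text{reject}\}]\le\mathbb P(\text{reject})^{1/q}$. The last two use (16) and $W\succeq I+\bar d\,x_{k-1}x_{k-1}^\top$.

**Step 2: the matrix $M$ stays bounded.** Define
$$P(M)=\min_{b>\|M\|}\big\{b+\bar d^{-1}\operatorname{tr}(bI-M)^{-1}\big\}.$$
The minimizer is the $b$ of Algorithm 3. Moreover, $P(0)\le2$ and $P(M)\ge\|M\|$.

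Let $R=(bI-M)^{-1}$, and let $y=Y/\tau$ for an accepted sample. Then $\|y\|^2+\|Ry\|^2\le1$. Hence $y^\top Ry\le1/2$, and so $M+yy^\top\prec bI$. The Sherman–Morrison formula gives
$$P(M+yy^\top)-P(M)\le\frac{\|Ry\|^2}{\bar d\,(1-y^\top Ry)}\le\frac2{\bar d}\|y\|_W^2.$$

Put $X_i=\|Y_i\|_W^2/\tau^2\in[0,1]$. By (16) and Lemma A.1(b), $\mathbb E_iX_i\le\mathbb E_iX_i^{\bar p/2}\lesssim H^{-\bar p}$. Also $nH^{-\bar p}\le\bar d$: for $p\le2$ use $n\le mH^p$, and for $p>2$ use $n\le\eta^2\le\tau^2$. Lemma A.1(a) now gives $\sum_iX_i\lesssim\bar d$, except with probability $e^{-\ell}$. On this event the final matrix satisfies

$$\|M\|\lesssim1.\tag{18}$$

**Step 3: regular samples.** For the analysis only, we label each accepted sample *regular* or *exceptional*. Let
$$F_k(\zeta)=4B(\theta_{k-1};\zeta)+\langle\zeta,u_{k-1}-x_*\rangle.$$
Then $\|\nabla F_k\|\le5$. For sample $i$ of iteration $k$, let $\zeta_i^\circ$ be the sum of the earlier regular $\chi_j$ of that iteration. Set
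$$U_i=\frac\ell\gamma\langle\nabla F_k(\zeta_i^\circ),\chi_i\rangle,\qquad b_i=B(\theta_{k-1}+\zeta_i^\circ;\chi_i).$$
Call $i$ regular if $|U_i|\le\kappa$, and let $\mathcal I$ be the set of exceptional indices. The vector $\zeta_i^\circ$ is determined by the past.

Write $\zeta_k=\zeta_k^{\rm reg}+\zeta_k^{\rm exc}$. Telescoping within each iteration gives

$$\sum_kF_k(\zeta_k^{\rm reg})\le\frac\gamma\ell\sum_{i\notin\mathcal I}U_i+4\sum_ib_i.\tag{19}$$

By (15) and (17), $\sum_i|\mathbb E_iU_i|\lesssim\ell$ and
$$\sum_i\mathbb E_i|U_i|^p\lesssim n(\ell/\gamma)^p\le\ell(\ell/m)^\beta\le\ell(\kappa\Lambda/\bar d)^{\bar\beta/2}\lesssim\ell e^{-\kappa}.$$
For $p>2$ we also have $\sum_i\mathbb E_iU_i^2\lesssim n\ell^2/\gamma^2\le\ell$. We apply Lemma A.1(a) three times.

(i) Take $X_i=\kappa\mathbb 1\{i\in\mathcal I\}$. Then $e^{X_i}-1\le e^\kappa|U_i|^p$, so

$$|\mathcal I|\lesssim\ell/\kappa.\tag{20}$$

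(ii) Take $X_i=U_i\mathbb 1\{i\notin\mathcal I\}$. Checking the ranges $|U_i|\le1$, $1<|U_i|\le\kappa$ and $|U_i|>\kappa$ shows that
$$e^{X_i}-1\le U_i+|U_i|^{\bar p}+e^\kappa|U_i|^p.$$
Hence $\sum_{i\notin\mathcal I}U_i\lesssim\ell$.

(iii) Take $X_i=\ell b_i/(2\gamma)$. By (6), $0\le X_i\le\kappa\|\chi_i\|^2/(4\tau^2)\le\kappa$. Since $e^x-1\le xe^x$, we obtain $\sum_ib_i\lesssim\gamma$ once we show

$$\sum_i\mathbb E_i[b_ie^{X_i}]\lesssim\gamma.\tag{21}$$

*Proof of (21) for $p\le2$.* Apply Lemma 3.2 with $r=p$, $\rho=2\tau$ and $T=2$. Using $\tau^2/\eta^2=\kappa$ and (15),
$$\sum_i\mathbb E_ib_i\lesssim n\tau^{-\beta}\sqrt\kappa\,(\Lambda\bar d)^{\beta/4}e^{12\kappa}\le\gamma\sqrt\kappa\,(\Lambda/\bar d)^{\beta/4}e^{12\kappa}\lesssim\gamma e^{-\kappa}.$$

*Proof of (21) for $p>2$.* Since $B(\cdot;0)=0$, we may treat small and large values of $\chi_i$ separately.

For $\chi_i\mathbb 1\{\|\chi_i\|\le\tau/\kappa\}$ we have $X_i\le1$. Apply Lemma 3.2 with $r=2$, $\rho=\tau/\kappa$ and $T=\kappa$, so that $T\rho^2/\eta^2=1$. Since $(\bar d/\Lambda)^{1/(2\kappa)}\le e^{32}$, the contribution to (21) is at most a constant times
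$$n\sqrt\Lambda/\eta\le\eta\sqrt\Lambda=\gamma.$$

For $\chi_i\mathbb 1\{\|\chi_i\|>\tau/\kappa\}$, the indicated event has probability $O((\kappa/H)^p)$. By Hölder's inequality, the directional second moments are $O((\kappa/H)^{p-2})$. Apply Lemma 3.2 with $r=2$, $\rho=2\tau$ and $T=2$. The contribution to (21) is at most a constant times
$$e^\kappa\cdot n\Big(\frac\kappa H\Big)^{p-2}\frac{\sqrt\kappa}\tau(\Lambda\bar d)^{1/4}e^{12\kappa}\le\gamma\,\kappa^pe^{13\kappa}(\Lambda/\bar d)^{1/4}\lesssim\gamma.$$

This proves (21). Thus, except with probability $3e^{-\ell}$, (20) holds and the right side of (19) is $O(\gamma)$.

**Step 4: exceptional samples.** For any $\mathcal I'\subseteq\mathcal I$, (16), (18) and (20) give
$$\Big\|\sum_{i\in\mathcal I'}\chi_i\Big\|\le\tau\sqrt{\|M\|\,|\mathcal I'|}+\frac{\tau|\mathcal I'|}{\sqrt\ell}\lesssim\tau\sqrt{|\mathcal I'|}.$$
Moreover, $\tau\sqrt{|\mathcal I|}\lesssim\eta\sqrt\ell\le\gamma$. Together with the last bound in (17), this shows
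$$\sum_k\|\zeta_k^{\rm exc}\|^2\lesssim\gamma^2,\qquad\Big\|\sum_k\zeta_k^{\rm exc}\Big\|\lesssim\gamma,\qquad\sum_k|\langle\zeta_k^{\rm exc},x_{k-1}\rangle|\lesssim\gamma.$$

By (7),
$$\mathcal R\le\sum_k\Big[F_k(\zeta_k^{\rm reg})+\frac2\gamma\|\zeta_k^{\rm exc}\|^2+\langle\zeta_k^{\rm exc},u_{k-1}-x_{k-1}\rangle+\langle\zeta_k^{\rm exc},x_{k-1}\rangle-\langle\zeta_k^{\rm exc},x_*\rangle\Big].$$
The third sum is $O(\gamma)$ by Cauchy–Schwarz and the first claim of Lemma 3.1. The other four have been bounded above. Hence $\mathcal R\le C\gamma$, and (3) gives
$$f(z_N)-f(x_*)\le(14+C)\epsilon/K\le\epsilon$$
for large $K$.

We excluded eight events of probability at most $e^{-\ell}=\delta/8$: two in Lemma 3.1, two in Step 1, one in Step 2 and three in Step 3. □

*Proof of Corollary 3.1.* We build a new oracle from a constant-size version of the initial estimate in [6, 21]. Draw nine samples. Return the sample that is the center of the smallest ball containing five of them, breaking ties by index.

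Let $R$ be the median of the nine noise norms. The chosen ball has radius at most $2R$ and contains a sample of noise norm at most $R$. So the new noise $\Delta$ satisfies $\|\Delta\|\le3R$. Lemma A.1(b) and Markov's inequality give $\mathbb P(R>t)\le\binom95(C\sqrt d/t)^5$, and hence $\mathbb E\|\Delta\|^4\lesssim d^2$.

The law of $\Delta$ is orthogonally invariant. Therefore $\mathbb E\Delta=0$, and $\mathbb E\langle\Delta,v\rangle^4\le3\mathbb E\|\Delta\|^4/d^2\lesssim1$ for unit $v$. Apply Theorem 3.1 to the new oracle with $\beta=3$. □

## C PROOF OF THE LOWER BOUND

Notation in this section is local. We rescale so that $\sigma=1$ and $D=6$. The hypotheses of Theorem 3.2 allow us to assume that $d$ is large.

As in [5], we hide one point outside a known convex body. A rare event in the samples can keep this point hidden for longer. We capture that effect with Maurey's sampling argument [18].

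**Lemma C.1.** *There exist a matrix $U$ with unit columns $u_1,\dots,u_M\in\mathbb R^d$, a random unit vector $\mu$, and $r_0\le d/2$ with the following properties.*

1. *$\frac dM\sum_ju_ju_j^\top=I$.*
2. *$\frac1M\sum_j|d\langle u_j,\mu\rangle\langle u_j,v\rangle|^p\lesssim1$ for every value of $\mu$ and every unit $v$.*
3. *$\frac12\|a\|\le\|Ua\|\le2\|a\|$ for every $r_0$-sparse $a$.*
4. *Let $|S|=r\le r_0$, and let $P_S$ project onto the span of $\{u_j:j\in S\}$. Then $\mathbb E\|P_S\mu\|^2=r/d$. For every $\theta$ and $t>0$,*
$$\mathbb P\big(\langle\theta,\mu-P_S\mu\rangle>t\|\theta\|\ \big|\ P_S\mu\big)\le e^{-dt^2/4}.$$

*For $p\le2$ one can take $M=d$ and $r_0=d/2$. For $p>2$ one can take $\log M\lesssim\log d$ and $r_0=cd/\log(ed)$.*

*Proof.* For $p\le2$, take $U=I$ and $\mu$ uniform on $\{\pm d^{-1/2}\}^d$. Property 2 follows from Jensen's inequality and property 4 from Hoeffding's inequality.

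For $p>2$, let $U$ consist of $\lceil d^{2p+2}\rceil$ independent Haar orthonormal bases, and let $\mu$ be uniform on the sphere. Property 1 always holds. We show that properties 2 and 3 hold with positive probability.

Fix a unit $v$. The quantity $\frac1M\sum_j|\sqrt d\langle u_j,v\rangle|^{2p}$ is an average over the bases of i.i.d. variables in $[0,d^p]$ with mean $O(1)$. It exceeds its mean by one with probability at most $e^{-2d^2}$. Its $2p$-th root is a norm in $v$, so a $1/2$-net of size $5^d$ makes the bound uniform. Cauchy–Schwarz then gives property 2.

Fix a unit $a$. Then $Ua$ is distributed as $\sum_b\|a_b\|\vartheta_b$, where the $a_b$ are the blocks of $a$ and the $\vartheta_b$ are independent uniform unit vectors. Its norm is $1$-Lipschitz in $(\vartheta_b)$ and has second moment one. A $1$-Lipschitz function on a Euclidean product of spheres $S^{d-1}$ deviates from its mean by $t$ with probability at most $2e^{-cdt^2}$ [15]. Hence $|\|Ua\|-1|\le1/4$ except with probability $2e^{-cd}$. Take a $1/8$-net on each support, with at most $(17M)^{r_0}$ points in total. A union bound gives property 3.

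Fix such a $U$. Given $P_S\mu$, the remainder $\mu-P_S\mu$ is uniform on a sphere of radius at most one in dimension $d-r\ge d/2$. The spherical cap bound gives property 4. □

**Lemma C.2.** *Let $s,k,r$ be integers with $1\le s\le k\le r\le\min\{r_0,2^{-10}\sqrt{kd}\}$. Suppose that*
$$s\log(3eM/s)\le\omega^2/2,\qquad(2Q+1)e^{-s/4}\le1/16.$$
*Suppose also that either (A) $k=s$, or (B) $k\log(3eM/k)\le\frac12\log(1/\delta)$. Then the algorithm of Theorem 3.2 has $n\gtrsim r\epsilon^{-q}$.*

*Proof.* The hypotheses imply $\sqrt{r/d}\le2^{-10}$ and $A:=8r/\sqrt d\le\sqrt k/128$.

*Instances.* Let $K_s\subset\mathbb R^M$ be the convex hull of the $s$-sparse unit vectors. Its support function $\|\cdot\|_{(s)}$ is the Euclidean norm of the $s$ coordinates of largest magnitude. With $\mathbb B$ the Euclidean unit ball, define
$$\mathcal K=UK_s+\sqrt{s/d}\,\mathbb B,\qquad h_{\mathcal K}(\theta)=\|U^\top\theta\|_{(s)}+\sqrt{s/d}\,\|\theta\|.$$
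For $\|y\|\le1/4$, the instance $(\mu,y)$ is
$$\mathcal X=\operatorname{conv}(\mathcal K\cup\{\mu-y\}),\qquad f(x)=-4\epsilon\langle\mu,x\rangle.$$
This set contains $0$ and lies in $3\mathbb B$. By property 3 and Gaussian concentration over the $\binom Ms$ supports, its width is at most
$$2\sqrt s+2\sqrt{2s\log(eM/s)}+1/2\le6\omega.$$
Its LMO answers as a fixed LMO for $\mathcal K$ does, unless $\mu-y$ is strictly better. Every $\epsilon$-optimal point satisfies $\langle\mu,x\rangle\ge1/2$.

With probability $\pi=(C\epsilon)^q\le1/2$, the SFO returns $-(4\epsilon d/\pi)\langle u_j,\mu\rangle u_j$ for a uniform index $j$. Otherwise it returns $0$. It is unbiased by property 1. By property 2, its centered directional $L^p$ norms are $O(\epsilon\pi^{-1/q})$, which is at most one for a suitable $C$.

*Reference run.* Suppose that $n\pi\le r/16$, and draw $\mu$ as in Lemma C.1. Generate the SFO from $n$ coins and an infinite i.i.d. sequence of indices, using the next index at each head. Let $S$ consist of the first $r$ distinct indices in this sequence.

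Run the algorithm with the LMO of $\mathcal K$. This run does not depend on $y$. Let $\mathcal G$ be generated by the coins, the indices, the algorithm's randomness and $P_S\mu$. By Markov's inequality, the $\mathcal G$-measurable event
$$E=\{\text{at most }r\text{ heads}\}\cap\{\|P_S\mu\|\le4\sqrt{r/d}\}$$
has probability at least $7/8$. On $E$, all queries and the output of the reference run are $\mathcal G$-measurable. Also, on $E$ we can write $P_S\mu=Ua$, where $a$ is supported on $S$, $\|a\|\le8\sqrt{r/d}$ and $\|a\|_1\le A$.

Condition on $\mathcal G$ and $E$. Write each LMO query as the maximization of some $\langle\theta,\cdot\rangle$. We will choose $y$ so that, with high probability, every query satisfies

$$\langle\theta,P_S\mu-y\rangle\le\|U^\top\theta\|_{(s)}.\tag{22}$$

*Case (A).* Take $y=0$. Then
$$\langle U^\top\theta,a\rangle\le\|a\|\sqrt{r/s}\,\|U^\top\theta\|_{(s)}\le(A/\sqrt s)\|U^\top\theta\|_{(s)},$$
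so (22) always holds.

*Case (B).* Let $\bar a$ be the average of $k$ independent vectors with mean $a$ and values in $\{0\}\cup\{\pm Ae_j:j\in S\}$. Take $y=U\bar a$. Since $\mathbb E\|a-\bar a\|^2\le A^2/k$, we have $\|a-\bar a\|\le1/32$ except with probability $1/16$. In that case $\|y\|\le2^{-8}+1/16\le1/4$.

For a query with $U^\top\theta\ne0$, normalize so that $\|U^\top\theta\|_{(s)}=1$. The largest $s$ coordinates contribute at most $1/32$ to $\langle U^\top\theta,a-\bar a\rangle$. The remaining coordinates have magnitude at most $1/\sqrt s$. By Hoeffding's inequality, they contribute more than $1/2$ with probability at most $e^{-ks/(8A^2)}\le e^{-s/4}$. Outside these events, (22) holds.

*Conclusion.* By property 4, each query satisfies $\langle\theta,\mu-P_S\mu\rangle\le\sqrt{s/d}\,\|\theta\|$ except with probability $e^{-s/4}$. Together with (22), this gives $\langle\theta,\mu-y\rangle\le h_{\mathcal K}(\theta)$. If this holds for every query, the run on $(\mu,y)$ coincides with the reference run.

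Let $\hat x$ be the reference output. If $\|\hat x\|>3$, it is infeasible. Otherwise, except with probability $e^{-s/4}$,
$$\langle\mu,\hat x\rangle\le3\big(2^{-8}+\sqrt{s/d}\big)<1/2.$$
So with probability at least $7/8-1/16-(2Q+1)e^{-s/4}\ge3/4$, the chosen $y$ is admissible and the algorithm fails on $(\mu,y)$.

For each fixed admissible $y$, the failure probability is at most $\delta$. In case (A) this is already a contradiction. In case (B), $y$ belongs to a deterministic set of size at most
$$\binom{2M+k}k\le(3eM/k)^k\le\delta^{-1/2}.$$
A union bound gives $3/4\le\sqrt\delta\le1/2$, again a contradiction. Hence $n>r/(16\pi)$. □

*Proof of Theorem 3.2.* Let $t=\max\{\omega^2,\min\{\log(1/\delta),d\}\}$. Put $\lambda(x)=\log(ed/x)$ if $p\le2$, and $\lambda(x)=\log(ed)$ if $p>2$. For a small constant $c_1$, take
$$s=\lfloor c_1\omega^2/\lambda(\omega^2)\rfloor,\qquad k=\lfloor c_1t/\lambda(t)\rfloor,\qquad r=\lfloor2^{-10}\sqrt{kd}\rfloor.$$
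Then $s\le k\le r$, $s\log(3eM/s)\le\omega^2/2$ and $k\log(3eM/k)\le t/2$. The hypothesis on $Q$ gives $s\ge1$ and $(2Q+1)e^{-s/4}\le1/16$. If $t=\omega^2$ we are in case (A). Otherwise $t\le\log(1/\delta)$, and we are in case (B).

Finally, $r\le r_0$ holds if $p\le2$, and also if $p>2$ and $t\le d/\log(ed)$. In these cases Lemma C.2 gives

$$n\gtrsim\sqrt{dt/\lambda(t)}\ \epsilon^{-q}.\tag{23}$$

The remaining terms come from classical testing arguments.

(a) If $\log(1/\delta)\le d$, then $t\asymp\Lambda$ and $\sqrt{dt/\lambda(t)}\asymp d_\star$, so (23) is the claim.

Otherwise $d_\star\asymp\log(1/\delta)$. Take $\mathcal X=[-e_1,e_1]$ and $f(x)=\pm2\epsilon x_1$. Let the SFO return $\nabla f/\pi$ with probability $\pi=(C\epsilon)^q$, and $0$ otherwise. The two objectives have disjoint sets of $\epsilon$-optimal points, and they cannot be distinguished when every response is zero. Thus $2\delta\ge(1-\pi)^n$, which gives $n\gtrsim\log(1/\delta)\epsilon^{-q}$.

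(b) For an integer $1\le j\le\omega^2$, let $\mathcal X$ be the cube $[-\frac1{2\sqrt j},\frac1{2\sqrt j}]^j$ in the first $j$ coordinates. Let $f(x)=-16\epsilon\langle\varsigma,x\rangle/\sqrt j$, with $\varsigma$ uniform on $\{\pm1\}^j$. Use $N(0,c^2I)$ noise, which satisfies Assumption 1.2 for small $c$.

An $\epsilon$-optimal point has at most $j/8$ wrong signs. Under any algorithm, each sign is wrong with probability at least $\mathbb P(g>C\epsilon\sqrt{n/j})$, where $g\sim N(0,1)$. For $j=1$ this probability must be at most $\delta$. For $j=\lfloor\omega^2\rfloor$ it must be at most $1/8+\delta\le3/8$. Together these give $n\gtrsim\Lambda\epsilon^{-2}$.

If $t\le d/\log(ed)$, then $t\asymp\Lambda$ and (23) supplies the second term. Otherwise $\sqrt{d\Lambda/\log(ed)}\le\Lambda$. Since $q<2$, the second term is then dominated by the first. □
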